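# A Product Formula, up to Logarithms, for the Minimax Risk of Distribution-Valued Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Induced order statistics approximate a conditional distribution by treating the outcomes of $k$ nearest neighbors as draws from it. We ask how accurately this distribution, or any other distribution-valued parameter, can be estimated by any method, uniformly over an arbitrary bounded class of functions. The data are i.i.d., and the model and the parameter are compatible with relabeling or randomizing the outcome. Let $s_\ell$ be the minimax risk from $\ell$ observations when the outcome is binary, and let $\rho_k$ be the Rademacher complexity of the class, which is the order of the minimax risk from $k$ ideal draws. For every convex dominated model and affine parameter, we show that the minimax risk equals $\max_{k\le n}s_{\lceil n/k\rceil}\rho_k$ up to a factor of order $\log^2 n$. One logarithm is unavoidable. The upper bound needs no convexity: it converts any estimator for binary outcomes into an estimator of the whole distribution. At a conditioning point, under total variation or Hellinger smoothness, every weighted average of the outcomes with covariate-based weights is polynomially suboptimal when $\rho_k\asymp k^{-\gamma}$ with $\gamma<1/2$.

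KEYWORDS: induced order statistics, minimax risk, Rademacher complexity, Wasserstein distance, regression discontinuity.

JEL classification codes: C13, C14.

## 1 Introduction

Many parameters in econometrics are distributions that cannot be sampled directly. Examples include the law of an outcome at a given covariate value, its jump at a regression discontinuity cutoff, and the law of a counterfactual outcome. Induced order statistics (IOS) address the first two by letting the outcomes of the $k$ nearest observations stand in for an ideal sample; see Falk et al. (2010) and Canay and Kamat (2018). Bugni, Canay, and Kim (2026), henceforth BCK, give weak conditions under which this substitution is accurate and describe how fast $k$ may grow.

These results concern one way of using the sample. They do not say how much the sample reveals about the target, or whether any choice of $k$ extracts all of it. For a real-valued linear functional over a convex model, the corresponding question has a general answer (Donoho and Liu, 1991). For a distribution, the minimax results that we know of are specific to a smoothness class and a metric.

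This paper gives a general answer in terms of two simpler problems. Let $R_n$ be the minimax risk of estimating the target uniformly over a bounded class of functions $\mathcal F$. In the first simpler problem the outcome is binary, so the target is a number; write $s_\ell$ for the minimax risk from $\ell$ observations. In the second we observe $k$ ideal draws; the minimax risk is then of the order of the Rademacher complexity $\rho_k$ of $\mathcal F$. The first quantity does not involve $\mathcal F$, and the second does not involve the model. For convex dominated models and affine parameters that are compatible with processing of the outcome (Assumptions 1–2), we prove that

$$
c\,\max_{k\le n}s_{\lceil n/k\rceil}\,\rho_k\;\le\;R_n\;\le\;C\log^2(en)\,\max_{k\le n}s_{\lceil n/k\rceil}\,\rho_k, \tag{1.1}
$$

with universal constants.

Our contribution has three parts. First, we give a reduction that turns arbitrary estimators for binary outcomes into an estimator of the distribution. It uses no smoothness, linearity, or convexity, and its guarantee holds separately at each data-generating process.

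Second, we prove the converse that gives the lower bound in (1.1), and we show that a factor $\log n$ between $R_n$ and the maximum can occur. For power rates, convexity is unnecessary. If $s_\ell\asymp\ell^{-\beta}$ and $\rho_k\asymp k^{-\gamma}$, the minimax exponent is $\min\{\beta,\gamma\}$. When $\gamma<\beta$, the risk has exactly the order that it would have with $n$ ideal draws.

Third, we return to the setting of BCK, with $d$ covariates and smoothness exponent $a$. If $\rho_k\asymp k^{-1/p}$, the best weighted average of the outcomes has risk of order $n^{-1/(p+d/a)}$. The minimax risk is $n^{-1/\max\{p,\,2+d/a\}}$ up to logarithms. Thus, for $p>2$, no number of neighbors, kernel, or choice of signed weights attains the optimal exponent.

Section 2 sets up the problem and reviews earlier work. Section 3 states the general results, Section 4 applies them, and Section 5 discusses the assumptions and the logarithmic gap. Section 6 concludes. The proofs are in Appendices A and B.

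## 2 Setup and Notation

We observe $n$ i.i.d. copies of $(X,Y)\sim Q\in\mathbf Q$. The covariate takes values in an arbitrary measurable space. The outcome takes values in a standard Borel space $\mathcal Y$, two of whose points are labeled $0$ and $1$. The parameter $T(Q)$ is a finite signed measure on $\mathcal Y$, and $T(Q)f:=\int f\,dT(Q)$.

For a Markov kernel $K$ on $\mathcal Y$, let $KQ$ be the law of $(X,Y')$, where $Y'$ is drawn from $K(Y,\cdot)$. Let $KT(Q)$ be the image of $T(Q)$ under $K$.

**Assumption 1** (Processing of the outcome).

*(i) For every $Q\in\mathbf Q$ and every kernel $K$, we have $KQ\in\mathbf Q$ and $T(KQ)=KT(Q)$.*

*(ii) The total mass $\tau:=T(Q)(\mathcal Y)$ does not depend on $Q$, and $s_0:=\sup_{Q\in\mathbf Q}|T(Q)(\{1\})|<\infty$.*

The assumption allows restrictions on how the outcome depends on $X$, but not on the shape of its distribution. In the examples, $P_x$ is the law of $Y$ given $X=x$, and $v$ ranges over measurable functions from $\mathcal Y$ to $[0,1]$.

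**Example 1** (Conditioning point). Let $P_r$ be the law of $Y$ given $X\in B_r:=\{x:\|x-x_0\|<r\}$. The model requires $\mathrm{TV}(P_r,P)\le Lr^a$ for some law $P$, and $T(Q)=P$. Assumption 1 holds because kernels do not increase total variation. The same applies to the Hellinger distance $\mathrm H$. ■

**Example 2** (Regression discontinuity). For every $v$, the function $x\mapsto P_xv$ lies in a given Hölder ball on each side of zero. The parameter is $T(Q)=P_{0^+}-P_{0^-}$, and $\tau=0$. ■

**Example 3** (Counterfactual law). Let $X=(V,A)$, where $A$ is a binary treatment, and let $T(Q)=E[P_{(V,1)}]$. The model may restrict the law of $X$ in any way that guarantees overlap. It may also require $P_{(\cdot,1)}v$ to lie in a given class for every $v$. ■

Let $\mathbf Q_0$ consist of the laws in $\mathbf Q$ under which $Y\in\{0,1\}$, and let $\theta(Q):=T(Q)(\{1\})$. For $\ell\ge1$, the *scalar risk* is

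$$
s_\ell:=\inf_{\hat\theta}\sup_{Q\in\mathbf Q_0}E_Q|\hat\theta-\theta(Q)|,
$$

where $\hat\theta$ uses $\ell$ observations. Estimators may be randomized throughout. Given $v$, let $Q^v$ be the law of $(X,Z)$, where $Z\sim\text{Bernoulli}(v(Y))$ given $(X,Y)$. By Assumption 1, $Q^v\in\mathbf Q_0$ and $\theta(Q^v)=T(Q)v$.

Let $\mathcal F$ be a countable class of measurable functions $f:\mathcal Y\to[0,1]$, not all constant. For a map $S:\mathcal F\to\mathbf R$, write $\|S\|_{\mathcal F}:=\sup_{f\in\mathcal F}|Sf|$. The object of interest is

$$
R_n:=\inf_{\hat T}\sup_{Q\in\mathbf Q}E_Q\|\hat T-T(Q)\|_{\mathcal F},
$$

where $\hat T$ is any such map computed from the data. Suitable classes give the Kolmogorov, total variation, kernel, and 1-Wasserstein distances.

With $\varepsilon_i$ denoting independent random signs, define

$$
\rho_k:=\sup_{y,y'\in\mathcal Y^k}\frac1k\,E\Big\|\sum_{i=1}^k\varepsilon_i(\delta_{y_i}-\delta_{y_i'})\Big\|_{\mathcal F}. \tag{2.1}
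$$

Averaging over the omitted index shows that $\rho_k$ is nonincreasing. Adding a pair with $y_i=y_i'$ shows that $k\rho_k$ is nondecreasing. By symmetrization, the empirical measure of $k$ draws from any law has expected error at most $\rho_k$. By Theorem 2(a) below, no estimator based on those draws has worst-case error below $\rho_k/256$. We therefore call $\rho_k$ the *ideal risk*.

We write $\mathcal K_n:=\{1,2,4,\dots\}\cap[1,n]$. Constants $c,C$ are universal, except in the corollary and the applications, where they may depend on the constants in the hypotheses.

### 2.1 Existing results

In Example 1, BCK (Theorem 2) show, under a regularity condition on the design, that $\mathrm H(P_r,P)=O(r^a)$ implies that the $k$ IOS are within Hellinger distance $O(k^{1/2}(k/n)^{a/d})$ of $k$ draws from $P$. Quadratic mean differentiability gives $a=1$, and the condition of Falk et al. (2010) gives $a=2$. Related single-window bounds appear in the literature on drifting distributions; see Long (1999), Mohri and Muñoz Medina (2012), and Mazzetto and Upfal (2023).

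The closest minimax result that we know of is due to Tang and Yang (2025). They consider Hölder conditional densities, possibly on manifolds, and Hölder test functions. Their rate has one term from scalar regression and one from the response. As the smoothness in $y$ tends to zero, their Wasserstein exponent tends to the one in (4.3). Thus the phenomenon is known in that model; what is new here is that it holds for arbitrary $\mathcal F$ and for every model satisfying Assumption 1. Bénézet et al. (2024) and Park et al. (2026) study Wasserstein loss under regularity of a different kind, which we discuss in Section 5. For scalar functionals, see Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Armstrong and Kolesár (2018).

Our proofs use several known ideas. Chaining with medians of block estimates (Nemirovsky and Yudin, 1983) is used for uniform mean estimation by Bartl and Mendelson (2025). Using different accuracies at different resolutions is the principle of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). Lemma 2 adapts the counting arguments of Alon et al. (1997) and Mendelson and Vershynin (2003). Lemma 3 is a margin bound in the manner of Bartlett (1998). The lower bound builds on Assouad (1983).

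## 3 Minimax Rates for Distribution-Valued Parameters

We begin with the reduction. Its input is any sequence of estimators $\hat\theta_\ell$ for the binary model, where $\hat\theta_\ell$ uses $\ell$ observations and $\hat\theta_0:=0$. We call a nonincreasing sequence $(\bar s_\ell)_{\ell\ge0}$ a *risk bound at* $Q$ if

$$
\sup_{v}E_{Q^v}|\hat\theta_\ell-T(Q)v|\le\bar s_\ell\quad\text{for all }\ell\ge0. \tag{3.1}
$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) There is an estimator $\hat T$, depending only on $(\hat\theta_\ell)$, $\mathcal F$, and $\tau$, such that for every $Q\in\mathbf Q$ and every risk bound at $Q$,*

$$
E_Q\|\hat T-T(Q)\|_{\mathcal F}\le C\sum_{k\in\mathcal K_n}\rho_k\,\bar s_{\ell(k)},\qquad \ell(k):=\Big\lfloor\frac{n}{Ck\log^2(en/k)}\Big\rfloor .
$$

*(b) Let $(\omega_k)$ be nonincreasing with $\omega_1\ge\rho_1$. Suppose that, for each $k$, the class $\{f-f(0):f\in\mathcal F\}$ is covered by at most $\exp(k)$ supremum-norm balls of radius $\omega_k$ with measurable centers. Then there is an estimator whose risk is at most $C\sum_{k\in\mathcal K_n}\omega_k\,\bar s_{\lfloor n/(Ck)\rfloor}$.*

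The estimator writes each $f$ as a sum of increments. The increment at level $k$ has height of order $\rho_k$ and, up to logarithms in the exponent, ranges over $\exp(k)$ functions. All of them can be estimated simultaneously by running the scalar estimator on about $k$ blocks of size about $n/k$ and taking medians. This produces the term $\rho_k\bar s_{n/k}$.

The difficulty is that $\mathcal F$ need not have any finite cover in the supremum norm, and the measure $T(Q)$ under which the approximation must be accurate cannot be sampled. We build the increments from the observed outcomes, and they may be wrong on a set of probability about $k/n$. Such a set is rarely seen in a block of size $n/k$. The accuracy of the scalar estimator then forces $T(Q)$ to be small on it.

Because the bound holds at each $Q$, an adaptive scalar estimator yields an adaptive estimator of the distribution.

### 3.1 The product formula

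The converse is strongest under convexity.

**Assumption 2** (Convexity). *The class $\mathbf Q$ is convex, the map $T$ is affine, and the laws of $X$ are dominated by a $\sigma$-finite measure.*

This holds in Examples 1 and 2 when the law of $X$ is fixed.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) $R_n\ge\max\{s_n\rho_1,\ s_0\rho_n/256\}$.*

*(b) If Assumption 2 also holds, then $R_n\ge\frac14\,s_{\lceil2n/k\rceil}\,\rho_k$ for every $k\ge1$.*

Part (b) places $k$ independent copies of the binary problem on $k$ pairs of outcomes. Each copy receives about $n/k$ observations, and the norm combines the $k$ errors as it combines the signs in (2.1). Together, Theorems 1 and 2 give the main result.

**Theorem 3.** *Let Assumptions 1–2 hold, and set $M_n:=\max_{1\le k\le n}s_{\lceil n/k\rceil}\rho_k$. Then, for all $n\ge1$,*

$$
cM_n\;\le\;R_n\;\le\;C\sum_{k\in\mathcal K_n}\log(en/k)\,s_{\lceil n/k\rceil}\,\rho_k\;\le\;C'\log^2(en)\,M_n ,
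$$

*where $c,C,C'$ are universal.*

For power rates the maximum is attained, up to constants, at $k=1$ or $k=n$. Theorem 2(a) then suffices, and convexity can be dropped.

**Corollary 1.** *Let Assumption 1 hold, let $\beta,\gamma>0$, and suppose $s_\ell\asymp\ell^{-\beta}$.*

*(a) If $\rho_k\asymp k^{-\gamma}$, then $R_n\ge cn^{-\min\{\beta,\gamma\}}$ and*

$$
R_n\le C\begin{cases}n^{-\gamma}&\text{if }\gamma<\beta,\\ n^{-\beta}\log^{1+2\beta}(en)&\text{if }\gamma=\beta,\\ n^{-\beta}\log^{2\beta}(en)&\text{if }\gamma>\beta.\end{cases}
$$

*(b) If $\rho_k\ge ck^{-\gamma}$, Theorem 1(b) applies with $\omega_k\le Ck^{-\gamma}$, and $\gamma\ne\beta$, then $R_n\asymp n^{-\min\{\beta,\gamma\}}$.*

**Remark 1.** Corollary 1 covers Example 3 with an unknown propensity score, where Assumption 2 may fail and the best scalar estimator may be nonlinear. Whenever the scalar risk is known to be a power of $\ell$, the exponent for the counterfactual distribution follows for every class with a power-law ideal risk. ■

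## 4 Applications

We first consider IOS. Fix $x_0\in\mathbf R^d$, which may be an interior or a boundary point, and a design law $\mu$.

**Assumption 3.** *For some positive constants, $c_0r^d\le\mu(B_r)\le C_0r^d$ for all $r\in(0,r_1]$. The class $\mathbf Q$ consists of all laws with $X\sim\mu$ such that, for some probability $P=:T(Q)$,*

$$
D(P_r,P)\le Lr^a\quad\text{for all }r\in(0,r_1].
$$

*Here $a,L>0$, and $D$ is either $\mathrm{TV}$ or $\mathrm H$.*

The condition on $\mu$ follows from Assumption 2 of BCK by their Lemma 1. The condition on $P_r$ is the uniform version of the hypothesis of their Theorem 2.

A *local average* is an estimator $\sum_iW_i\delta_{Y_i}$ whose real weights depend only on $X_1,\dots,X_n$. This includes the empirical law of the IOS, as well as kernel and local polynomial estimators. Let $R_n^{\rm loc}$ be the minimax risk among local averages.

**Theorem 4.** *Let Assumption 3 hold, and set $\beta:=a/(2a+d)$. Then $s_\ell\asymp\ell^{-\beta}$. Moreover, with constants that do not depend on $\mathcal F$ or $n$,*

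$$
c\max_{k\le n}\,(k/n)^\beta\rho_k\;\le\;R_n\;\le\;C\log^2(en)\max_{k\le n}\,(k/n)^\beta\rho_k, \tag{4.1}
$$

$$
R_n^{\rm loc}\asymp\min_{k\le n}\big\{\rho_1(k/n)^{a/d}+\rho_k\big\}. \tag{4.2}
$$

If $\rho_k\asymp k^{-1/2}$, both $R_n$ and $R_n^{\rm loc}$ are of order $n^{-\beta}$. The best $k$ in (4.2) is then of order $n^{2a/(2a+d)}$, the threshold of BCK. If $\rho_k\asymp k^{-1/p}$ with $p>2$, then $R_n^{\rm loc}\asymp n^{-1/(p+d/a)}$, while the minimax exponent is $1/\max\{p,2+d/a\}$. A local average pays the full bias of its window on every feature of $f$. The estimator of Theorem 1 uses wide windows only for increments of small height.

**Remark 2.** In BCK, a total variation exponent larger than the Hellinger exponent does not allow $k$ to grow faster. It does improve estimation, since (4.1) holds with $D=\mathrm{TV}$. ■

Next, let $\mathcal Y=[0,1]^m$, and let $\mathcal F$ be a countable dense set of suitably scaled Lipschitz functions. Then $\|\cdot\|_{\mathcal F}$ is a multiple of the 1-Wasserstein distance.

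Signed cones on $k$ disjoint balls show that $\rho_k\ge ck^{-1/m}$. We may take $\omega_k=Ck^{-1/m}$ (Kolmogorov and Tikhomirov, 1959), and chaining gives $\rho_k\le Ck^{-1/m}$ for $m\ge3$ (Dudley, 1969). Hence, under Assumption 3,

$$
R_n\asymp n^{-1/\max\{m,\,2+d/a\}}\quad(m\ne2+d/a),\qquad R_n^{\rm loc}\asymp n^{-1/(m+d/a)}\quad(m\ge3). \tag{4.3}
$$

No density for $Y$ is needed. For instance, with $a=1$, $d=3$, and $m=6$, the two rates are $n^{-1/6}$ and $n^{-1/9}$.

This bears on distributionally robust optimization with side information, as studied by Esteban-Pérez and Morales (2022). Let $\bar R_n$ be the risk bound of Theorem 1. By Markov's inequality, the set of laws within $\bar R_n/\alpha$ of $\hat T$ contains $P$ with probability at least $1-\alpha$. For $m\ge3$, this radius is polynomially smaller than the worst-case expected distance from $P$ to any local average. More generally, if $\mathcal F$ is the class of cost functions of a decision problem, approximately minimizing $\hat Tf$ gives expected regret at most $2\bar R_n$ plus the optimization error.

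Finally, consider Example 2 with a fixed design density that is bounded away from zero and infinity near the cutoff. Take a Hölder ball of any order $\kappa>0$ and radius larger than one. The scalar risk has the classical order $\ell^{-\kappa/(2\kappa+1)}$: one-sided higher-order kernels attain it, and a two-point argument gives the converse (see Stone, 1980). Theorem 3 therefore gives (4.1) with $\beta=\kappa/(2\kappa+1)$ for the jump in the outcome distribution. For Lipschitz test functions on $[0,1]^m$, the exact order is $n^{-\min\{\beta,1/m\}}$ whenever $\beta\neq 1/m$.

## 5 Understanding the Assumptions

Assumption 1(i) says that smoothness in $x$ applies equally to every event defined by the outcome. Bounds in total variation or Hellinger distance have this property. Smoothness of $x\mapsto P_x$ in Wasserstein distance does not, because a kernel can separate nearby outcomes. There is thus no conflict between (4.3) and the slower rates obtained under that weaker condition, for example by Bénézet et al. (2024).

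Assumption 2 is used to mix the $k$ copies of the binary problem. For a model that is not convex, Theorem 2(b) still applies to each convex submodel satisfying the assumptions, with the scalar risk of that submodel. We do not claim the lower bound in (1.1) for general nonconvex models.

The logarithmic gap in Theorem 3 cannot be removed entirely.

**Proposition 1.** *Under Assumption 3 with $D=\mathrm{TV}$, there are an outcome space and a class $\mathcal F$ such that $M_n\le Cn^{-\beta}$ and $R_n\ge cn^{-\beta}\log n$ for all $n$.*

In this example, errors made at $\log n$ different distances from $x_0$ add up. The best power of the logarithm in (1.1) therefore lies between one and two. We have not determined it.

## 6 Concluding Remarks

For convex models that are compatible with processing of the outcome, estimating a distribution-valued parameter reduces, up to logarithms, to two familiar problems: the same problem with a binary outcome, and the ideal experiment. The relevant ideal experiments have all sizes $k\le n$, and each is weighted by the scalar risk at sample size $n/k$. Among classes with power-law ideal risk, a single neighborhood of IOS attains the optimal exponent only when that risk is of order $k^{-1/2}$.

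Our estimator is built from covers of $\mathcal F$ and need not be computationally efficient. Our results concern estimation, and they do not identify minimax separation rates for tests.

## Appendix A Proof of the main results

Write $[g]_b:=\max\{-b,\min\{g,b\}\}$, let $g^+$ and $g^-$ be the positive and negative parts of $g$, and let $\bar P$ be the marginal law of $Y$. We abbreviate $T(Q)$ to $T$.

### A.1 Proof of Theorem 1

Since $Tf=\tau f(0)+T(f-f(0))$, we may replace each $f$ by $f-f(0)$. We also add the zero function to $\mathcal F$. These changes leave $\rho_k$ unchanged, and now $|f|\le\rho_1$.*Part (a).* For $n=1$, the zero estimator has error at most $2\rho_1\bar s_0$. For $n\ge2$, form two disjoint subsamples of size $N:=\lfloor n/2\rfloor$. Let $J$ be the largest integer with $4^J\le N$. For $0\le j\le J$, set

$$
k_j:=4^j,\qquad d_j:=10\rho_{k_j},\qquad p_j:=k_j\log^2(eN/k_j).
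$$

We have

$$
d_j\le d_{j-1}\le4d_j,\qquad \sum_{i\le j}p_i\le Cp_j,\qquad p_j\ge\max\{k_j,\log(eN)\}. \tag{A-1}
$$

*Step 1: approximating functions.* Let $\bar P_N$ be the empirical law of the outcomes in the first subsample. We construct maps $\pi_j:\mathcal F\to\mathcal F$ such that

$$
\bar P_N(|f-\pi_jf|>d_j)\le2k_j/N\quad\text{for all }f\in\mathcal F. \tag{A-2}
$$

Set $\pi_0f:=0$. Given $\pi_{j-1}$, consider a cell $\{f:\pi_{j-1}f=g\}$, and put $h_f:=[f-g]_{d_{j-1}}$. Choose a maximal subset of the cell whose distinct members satisfy

$$
\bar P_N(|h_f-h_{f'}|>d_j)>k_j/N.
$$

By Lemma 2, it has at most $\exp(C_1p_j)$ members. For $f$ in the cell, let $\pi_jf$ be a member $f'$ of this subset with $\bar P_N(|h_f-h_{f'}|>d_j)\le k_j/N$. Making all choices greedily along an enumeration of $\mathcal F$ ensures measurability.

By induction, each of $f-g$ and $f'-g$ is altered by the truncation on a set of $\bar P_N$-mass at most $2k_{j-1}/N$. Since $k_j+4k_{j-1}=2k_j$, (A-2) follows. The cells are nested, and by (A-1) there are at most $\exp(Cp_j)$ of them at level $j$.

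*Step 2: the estimator.* For $1\le j\le J$, define

$$
u_j^f:=[\pi_jf-\pi_{j-1}f]_{6d_{j-1}}.
$$

This function depends only on the level-$j$ cell of $f$. Let $b_j:=\lceil C_3p_j\rceil$ and $\ell_j:=\lfloor N/b_j\rfloor$. We take the universal constant $C_3$ large enough that:

- $b_j\ge2\log(2\times\text{number of level-}j\text{ cells})+4$;
- $b_j\ge4C_2\sum_{i\le j}p_i$, where $C_2$ is the constant of Lemma 3;
- $b_J>N$, so that $\ell_J=0$.

Apply the median estimator of Lemma 1(b), with $b_j$ blocks of size $\ell_j$ from the second subsample, to the functions $(u_j^f)^\pm/(6d_{j-1})$. Subtracting and rescaling gives an estimate $\hat U_j^f$ of $Tu_j^f$. Set $\hat Tf:=\sum_{j=1}^J\hat U_j^f$. Conditioning on the first subsample, Lemma 1(b) yields

$$
E\sup_f|\hat U_j^f-Tu_j^f|\le Cd_{j-1}\bar s_{\ell_j}. \tag{A-3}
$$

*Step 3: the remainder.* Let $z^f:=f-\sum_{j=1}^Ju_j^f$, and define

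$$
G_j^f:=\{y:|f-\pi_if|(y)\le3d_i\text{ for all }i\le j\},\qquad \Lambda_j:=9\sum_{i=j}^Jd_i .
$$

On $G_j^f$, none of $u_1^f,\dots,u_j^f$ is truncated, so they sum to $\pi_jf$. The later increments have heights at most $6d_j,\dots,6d_{J-1}$. Hence $|z^f|\le\Lambda_j$ on $G_j^f$. Since $G_0^f=\mathcal Y$,

$$
z^f=[z^f]_{\Lambda_J}+\sum_{j=1}^Jw_j^f,\qquad w_j^f:=[z^f]_{\Lambda_{j-1}}-[z^f]_{\Lambda_j}.
$$

Here $|w_j^f|\le9d_{j-1}$, and $w_j^f$ vanishes on $G_j^f$.

Let $\mathcal E$ be the event that the conclusion of Lemma 3 holds for all $k\in\{k_0,\dots,k_J\}$. By (A-1), its complement has probability at most $(J+1)(eN)^{-2}$. On $\mathcal E$, (A-2) gives, for all $f$ and $j$,

$$
\ell_j\,\bar P(\mathcal Y\setminus G_j^f)\le\frac N{b_j}\cdot\frac{C_2\sum_{i\le j}p_i}{N}\le\frac14 .
$$

Lemma 1(a) is deterministic, so it applies simultaneously to all the functions $(w_j^f)^\pm/(9d_{j-1})$. On $\mathcal E$, therefore,

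$$
\sup_f|Tz^f|\le18d_J\bar s_0+144\sum_{j=1}^Jd_{j-1}\bar s_{\ell_j}. \tag{A-4}
$$

Off $\mathcal E$, we use $|Tz^f|\le2\Lambda_0\bar s_0\le18(J+1)d_0\bar s_0$. Since $d_0\le Nd_J$, this contributes at most $Cd_J\bar s_0$ to the expectation.

Combining these bounds with (A-3), $d_{j-1}\le4d_j$, and $\ell_J=0$, the risk is at most $C\sum_{j=0}^J\rho_{k_j}\bar s_{\ell_j}$. Finally, $\ell_j\ge\ell(k_j)$ when the constant in $\ell(k)$ is large enough, and $\bar s$ is nonincreasing.

*Part (b).* Let $J:=\lfloor\log_2n\rfloor$ and $\pi_0f:=0$. For $1\le j\le J$, let $\pi_jf$ be the center of a ball containing $f$ in the cover with $k=2^j$. The increments $\pi_jf-\pi_{j-1}f$ are bounded by $2\omega_{2^{j-1}}$, and there are at most $\exp(2^{j+1})$ of them. Estimate them as in Step 2, using $2^{j+4}$ blocks from the whole sample. The remainder satisfies $|T(f-\pi_Jf)|\le2\omega_{2^J}\bar s_0$. Summing the errors proves the claim. ■

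### A.2 Proof of Theorem 2

*Part (b).* We use the minimax theorem in the following form (Le Cam, 1986, Chapter 2; Strasser, 1985). For a dominated experiment, a compact interval of actions, and a bounded loss that is continuous in the action, the minimax risk equals the supremum of the Bayes risks over finitely supported priors.

Let $\ell:=\lceil2n/k\rceil$, and let $\Pi$ be a finitely supported prior on $\mathbf Q_0$. Write $B_t$ for the Bayes risk of estimating $\theta$ from $t$ observations; it is nonincreasing in $t$. Fix $y,y'\in\mathcal Y^k$, and set $\xi_i:=\delta_{y_i}-\delta_{y_i'}$. Let $K_i$ send $1$ to $y_i$ and every other point to $y_i'$.

Draw $Q_1,\dots,Q_k$ independently from $\Pi$, and put $\theta_i:=\theta(Q_i)$. By Assumptions 1–2,

$$
Q:=\frac1k\sum_iK_iQ_i\in\mathbf Q,\qquad T(Q)=\frac1k\sum_i\big(\theta_i\xi_i+\tau\delta_{y_i'}\big).
$$

An observation from $Q$ is generated by drawing $I$ uniformly from $\{1,\dots,k\}$, drawing $(X,Z)\sim Q_I$, and applying $K_I$. Reveal all $n$ triples $(I,X,Z)$. Given these, the $\theta_i$ are independent. Let $(\theta_i')$ be a conditionally independent copy. For any estimator,

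$$
\begin{aligned}
2E\|\hat T-T(Q)\|_{\mathcal F}&\overset{(1)}{\ge}\frac1kE\Big\|\sum_i(\theta_i-\theta_i')\xi_i\Big\|_{\mathcal F}\\
&\overset{(2)}{=}\frac1kE\Big\|\sum_i\varepsilon_i|\theta_i-\theta_i'|\xi_i\Big\|_{\mathcal F}\\
&\overset{(3)}{\ge}E|\theta_1-\theta_1'|\cdot\frac1kE\Big\|\sum_i\varepsilon_i\xi_i\Big\|_{\mathcal F}.
\end{aligned}
$$

Here (1) is the triangle inequality. Step (2) holds because the differences are conditionally independent and symmetric. Step (3) is Jensen's inequality together with symmetry in $i$.

The variable $\theta_1'$ is a randomized estimator of $\theta_1$ based on the $N_1$ observations with $I=1$. Since $EN_1=n/k\le\ell/2$, we have $N_1\le\ell$ with probability at least $1/2$. Thus $E|\theta_1-\theta_1'|\ge B_\ell/2$. Taking suprema over $\Pi$, $y$, and $y'$ completes the proof.

*Part (a).* Relabel the binary outcomes $1$ and $0$ as $y$ and $y'$. Any $\hat T$ then gives the estimator $(\hat Tf-\tau f(y'))/(f(y)-f(y'))$ of $\theta$. Optimizing over $f$, $y$, and $y'$ shows that $R_n\ge s_n\rho_1$.

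For the second bound, fix $Q_0\in\mathbf Q_0$. The submodel $\{KQ_0:K\text{ a kernel}\}$ satisfies Assumptions 1–2. Let $s_2'$ be its scalar risk from two observations. Lemma 1(a), with $\ell=2$ and $v=\frac18 1_{\{1\}}$, gives $|\theta(Q_0)|\le64s_2'$. Part (b) with $k=n$ now yields $R_n\ge|\theta(Q_0)|\rho_n/256$. Take the supremum over $Q_0$. ■

### A.3 Proof of Theorem 3 and Corollary 1

We first show that the scalar risk cannot decrease too quickly. For the class $\{1_{\{1\}}\}$, we have $R_n\le s_n$. Also $\rho_k\ge k^{-1}E|\sum_{i\le k}\varepsilon_i|\ge(3k)^{-1/2}$, by Hölder's inequality and the fourth moment. Given $1\le\ell\le n$, apply Theorem 2(b) to this class with $k=\lceil2n/\ell\rceil\le3n/\ell$. This gives

$$
s_\ell\le12\sqrt{n/\ell}\;s_n\qquad(1\le\ell\le n). \tag{A-5}
$$

In addition, Lemma 1(a) with $\ell=1$ and $v=\frac14 1_{\{1\}}$ gives $s_0\le32s_1$.

Now return to a general $\mathcal F$. By (A-5), $s_{\lceil2n/k\rceil}\ge c\,s_{\lceil n/k\rceil}$, so Theorem 2(b) gives $R_n\ge cM_n$. Applying Theorem 1(a) to estimators whose risks approach $s_\ell$ gives $R_n\le C\sum_{k\in\mathcal K_n}\rho_ks_{\ell(k)}$. By (A-5) and $s_0\le32s_1$,

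$$
s_{\ell(k)}\le C\log(en/k)\,s_{\lceil n/k\rceil}.
$$

Since $|\mathcal K_n|\le C\log(en)$, Theorem 3 follows.

The lower bounds in Corollary 1 follow from Theorem 2(a). For the upper bounds, $s_\ell\le C(\ell+1)^{-\beta}$ and Theorem 1(a) give

$$
R_n\le Cn^{-\beta}\sum_{k\in\mathcal K_n}k^{\beta-\gamma}\log^{2\beta}(en/k).
$$

Summing gives the three cases in part (a). Under Theorem 1(b), the same bound holds without the logarithms, which proves part (b). ■

### A.4 Proof of Theorem 4

Assumption 1 holds as in Example 1. Assumption 2 holds because $P_r$ is affine in $Q$ for fixed $\mu$, and both $\mathrm{TV}$ and $\mathrm H^2$ are jointly convex.

*Upper bound in (4.2).* Let $r:=r_1(k/n)^{1/d}$, and let $N$ be the number of covariates in $B_r$. Use the empirical law of the corresponding outcomes, or $\delta_{Y_1}$ if $N=0$. Given $N\ge1$, these outcomes are i.i.d. with law $P_r$. By the monotonicity of $\rho_k$ and $k\rho_k$, the conditional risk is, in all cases, at most

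$$
\sqrt2\,\rho_1Lr^a+\rho_k\Big(1+\frac{2k}{N+1}\Big).
$$

Since $E[1/(N+1)]\le1/(n\mu(B_r))\le C/k$, the bound follows. For a binary outcome, $n=\ell$ and $k=\lceil\ell^{2\beta}\rceil$ give $s_\ell\le C\ell^{-\beta}$.

*Scalar lower bound.* Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Put $\varphi_r(x):=\varphi(\|x-x_0\|/r)$. For $r\le r_1$ and $t:=cr^a$ with $c$ small, define $Q_\pm$ by

$$
P_x=\big(\tfrac12\pm t\varphi_r(x)\big)\delta_y+\big(\tfrac12\mp t\varphi_r(x)\big)\delta_{y'}. \tag{A-6}
$$

These laws satisfy Assumption 3. Indeed, $P_{r'}=P$ for $r'\le r/2$, and $D(P_{r'},P)\le t$ otherwise. Moreover, $\mathrm H^2(Q_+,Q_-)\le Ct^2r^d$.

Take $(y,y')=(1,0)$ and let $r$ be a small multiple of $\ell^{-1/(2a+d)}$. The two $\ell$-fold products are then within total variation $1/2$, so the two-point bound gives $s_\ell\ge c\ell^{-\beta}$. Theorem 3 now implies (4.1).

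*Lower bound in (4.2).* Consider a local average with maximal risk $\mathcal R$. Fix $k\le n$, and choose $r=c(k/n)^{1/d}\le r_1$ so that $n\mu(B_r)\le k/2$. Let

$$
I:=\{i:X_i\in B_r\},\qquad w:=\sum_iW_i\varphi_r(X_i).
$$

Then $|I|\le k$ with probability at least $1/2$.

Under the two laws in (A-6), the conditional biases at $f$ differ by $2t(w-1)(f(y)-f(y'))$. Optimizing over $f$, $y$, and $y'$ gives

$$
\mathcal R\ge t\rho_1E|1-w|. \tag{A-7}
$$

Next, let $Y$ be independent of $X$. Generate $Y_i$ by drawing $L_i$ uniformly from $\{1,\dots,k\}$ and choosing $y_{L_i}$ or $y'_{L_i}$ according to a sign $\varepsilon_i$. Let $\xi_l:=\delta_{y_l}-\delta_{y_l'}$ and $S_l:=\sum_{i\in I,\,L_i=l}W_i\varepsilon_i$. Given the covariates and the $L_i$, the $S_l$ are independent and symmetric. By symmetry and Jensen's inequality,

$$
\mathcal R\ge\tfrac12E\Big\|\sum_lS_l\xi_l\Big\|_{\mathcal F}\ge\tfrac12E|S_1|\;E\Big\|\sum_l\varepsilon_l\xi_l\Big\|_{\mathcal F}.
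$$

Suppose $|I|\le k$, and consider the event that exactly one $i\in I$ has $L_i=1$. This shows that

$$
E[\,|S_1|\mid X_1,\dots,X_n]\ge\frac1k\Big(1-\frac1k\Big)^{k-1}\sum_{i\in I}|W_i|\ge\frac{|w|}{ek}.
$$

Taking the supremum over the pairs, $\mathcal R\ge\rho_kE[|w|1\{|I|\le k\}]/(2e)$. Together with (A-7) and $|w|+|1-w|\ge1$, this yields

$$
\mathcal R\ge c\min\{A_k,\rho_k\},\qquad A_k:=\rho_1(k/n)^{a/d}.
$$

Let $k^*$ be the smallest $k$ with $A_k\ge\rho_k$; it exists because $A_n=\rho_1$. If $k^*>1$, the last bound at $k^*-1$ gives $\mathcal R\ge cA_{k^*-1}\ge c'(A_{k^*}+\rho_{k^*})$. If $k^*=1$, then $n=1$ and the claim is immediate. ■

### A.5 Proof of Proposition 1

Let $\mathcal Y:=\prod_{j\ge0}(\{1,\dots,2^j\}\times\{-1,1\})$, and write $y=(i_j,\zeta_j)_{j\ge0}$. Up to an affine rescaling to $[0,1]$, let $\mathcal F$ consist of the functions

$$
f_\sigma(y):=\sum_j2^{-\beta j}\sigma_{j,i_j}\zeta_j,
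$$

where $\sigma$ is an array of signs with finitely many negative entries. By the Cauchy–Schwarz inequality and $\beta<1/2$,

$$
\rho_k\le2\sum_j2^{-\beta j}\min\{1,\sqrt{2^j/k}\}\le Ck^{-\beta}.
$$

Hence $M_n\le Cn^{-\beta}$.

For $2^j\le n$, set $r_j:=c(2^j/n)^{1/(2a+d)}$ and $t_j:=cr_j^a$. Draw independent signs $\eta_{j,i}$. Given $X=x$, let the coordinates of $Y$ be independent, let $i_j$ be uniform, and let $\zeta_j$ have conditional mean $\eta_{j,i_j}t_j\varphi_{r_j}(x)$. For $2^j>n$, let this mean be zero.

Only coordinates with $r_j<2\|x-x_0\|$ distinguish $P_x$ from $P_{x_0}$. Summing a geometric series shows that Assumption 3 holds for small $c$.

Flipping one sign $\eta_{j,i}$ changes the law of the sample by squared Hellinger distance at most $n2^{-j}t_j^2\mu(B_{r_j})$. For small $c$ this is at most $1/8$, so the change in total variation is at most $1/2$. A draw $\eta'$ from the posterior therefore satisfies $\eta'_{j,i}\ne\eta_{j,i}$ with probability at least $1/4$. As in Section A.2,

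$$
2R_n\ge c\sum_{2^j\le n}2^{-\beta j}t_j\,2^{-j}\sum_iE|\eta_{j,i}-\eta'_{j,i}|\ge c'n^{-\beta}\log n.\qquad■
$$

## Appendix B Auxiliary results

**Lemma 1.** *Suppose (3.1) holds.*

*(a) If $v:\mathcal Y\to[0,1]$ satisfies $\ell\,\bar Pv\le1/4$, then $|Tv|\le8\bar s_\ell$.*

*(b) Let $\mathcal V$ be a finite set of functions with values in $[0,1]$, and take $b\ge2\log|\mathcal V|+4$ independent blocks of $\ell$ observations. For $v\in\mathcal V$, generate $Z\sim\text{Bernoulli}(v(Y))$ for each observation, apply $\hat\theta_\ell$ to each block, and let $\hat m_v$ be a median of the results. Then $E\max_{v\in\mathcal V}|\hat m_v-Tv|\le8e\,\bar s_\ell$.*

*Proof.* Both claims are immediate if $\ell=0$.

For (a), couple samples from $Q^v$ and $Q^0$ by using the same covariates and the same randomization in the estimator. They coincide with probability at least $3/4$. By Markov's inequality, each of the two estimates is within $4\bar s_\ell$ of its target with probability at least $3/4$. These three events intersect, and the two targets are $Tv$ and $0$.

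For (b), an error larger than $t\bar s_\ell$ in the median requires such an error in at least $b/2$ blocks. For $t\ge4e$, the union bound gives

$$
\Pr\Big(\max_v|\hat m_v-Tv|>t\bar s_\ell\Big)\le|\mathcal V|\,2^bt^{-b/2}\le(4e/t)^{b/2}\le(4e/t)^2 .
$$

Integrating over $t$ proves the claim. ■

In the next two lemmas, $f(0)=0$ for all $f\in\mathcal F$, and $\mathcal F-\mathcal F$ denotes the class of differences.

**Lemma 2.** *Let $\lambda$ be a probability measure on $\mathcal Y$. Let $\Delta:=10\rho_k$, $0<b\le4\Delta$, and $\eta\in(0,1]$. Suppose $\mathcal A\subseteq\{[g]_b:g\in\mathcal F-\mathcal F\}$ satisfies $\lambda(|h-h'|>\Delta)>\eta$ for all distinct $h,h'\in\mathcal A$. Then $\log|\mathcal A|\le C_1k\log^2(e/\eta)$.*

*Proof.* We may assume that $\mathcal A$ is finite and that $x:=k^{-1}\log|\mathcal A|\ge1$. Draw $q:=\lceil16\eta^{-1}\log|\mathcal A|\rceil$ points from $\lambda$. By the Chernoff bound, a given pair differs by more than $\Delta$ at no more than $\eta q/2$ of them with probability at most $\exp(-\eta q/8)\le|\mathcal A|^{-2}$. We can therefore fix points $y_1,\dots,y_q$ such that every pair differs by more than $\Delta$ at more than $\eta q/2$ positions.

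Put $h_i:=\lfloor2h(y_i)/\Delta\rfloor$. These integers take at most $17$ values, and $|h(y_i)-h'(y_i)|>\Delta$ implies $|h_i-h_i'|\ge2$.

For $U\subseteq\{1,\dots,q\}$ and $t\in\mathbf Z^U$, say that $\mathcal B\subseteq\mathcal A$ *shatters* $(U,t)$ if, for each sign vector $(\varepsilon_i)_{i\in U}$, some $h\in\mathcal B$ has $\varepsilon_i(h_i-t_i)\ge1$ for all $i\in U$. Let $S(\mathcal B)$ count the shattered pairs, including the empty one.

*Upper bound on $S(\mathcal A)$.* Suppose a pair with $|U|=k$ is shattered. The levels $t_i\Delta/2$ and $(t_i+1)\Delta/2$ lie in $[-b,b]$, so removing the truncation preserves the required inequalities. Thus, for each sign vector, some $g\in\mathcal F-\mathcal F$ satisfies

$$
\varepsilon_i\big(g(y_i)-(2t_i+1)\Delta/4\big)\ge\Delta/4\quad\text{for all }i\in U.
$$

Summing over $i$ and averaging over the signs gives $2k\rho_k\ge k\Delta/4$, which is false. Hence all shattered sets have fewer than $k$ elements. Since $k\le q\le17xk/\eta$,

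$$
S(\mathcal A)\le\sum_{s<k}\binom qs17^s\le(289\,e\,x/\eta)^k. \tag{B-1}
$$

*Lower bound on $S(\mathcal A)$.* Let $|\mathcal B|\ge2$. Two independent uniform members of $\mathcal B$ are distinct with probability at least $1/2$. So, at some position $i$, they satisfy $|h_i-h_i'|\ge2$ with probability at least $\eta/4$. Consequently there are integers $u$ and $u'\ge u+2$ such that

$$
\mathcal B_u:=\{h\in\mathcal B:h_i=u\}\quad\text{and}\quad\mathcal B_{u'}:=\{h\in\mathcal B:h_i=u'\}
$$

each contain at least a fraction $\alpha:=\eta/(4\cdot17^2)$ of $\mathcal B$.

A pair shattered by either subset does not involve $i$ and is shattered by $\mathcal B$. A pair shattered by both gives a further pair shattered by $\mathcal B$, obtained by adding $i$ with $t_i=u+1$. Therefore

$$
S(\mathcal B)\ge S(\mathcal B_u)+S(\mathcal B_{u'}).
$$

Induction on $|\mathcal B|$ gives $S(\mathcal B)\ge|\mathcal B|^{1/\log_2(1/\alpha)}$.

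Comparing with (B-1), we obtain $x\le\log_2(1/\alpha)\log(289ex/\eta)$. This implies $x\le C_1\log^2(e/\eta)$. ■

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be i.i.d. with law $\bar P$, and let $1\le k\le N$. Put $\Delta:=10\rho_k$ and $p:=k\log^2(eN/k)$. With probability at least $1-\exp(-2p)$, every $g\in\mathcal F-\mathcal F$ with $\#\{i:|g(Y_i)|>\Delta\}\le2k$ satisfies $\bar P(|g|>3\Delta)\le C_2p/N$.*

*Proof.* Let $t:=C_2p$ with $C_2\ge20$, and draw an independent second sample of size $N$. Suppose some $g$ violates the conclusion. By Chebyshev's inequality, with conditional probability at least $1/2$, the second sample contains at least $t/2$ points where $|g|>3\Delta$. It thus suffices to bound twice the probability that some $g$ exceeds $\Delta$ in absolute value at no more than $2k$ points of the first sample, and exceeds $3\Delta$ at $t/2$ or more points of the second.

Condition on the $2N$ values, and swap the $i$-th members of the two samples by independent fair coins. This does not change the joint law. Apply Lemma 2 to the pooled empirical law, with $b=4\Delta$ and $\eta=k/(2N)$. A maximal separated set $\mathcal A$ has $\log|\mathcal A|\le4C_1p$ and does not depend on the swaps. Each $[g]_{4\Delta}$ is within $\Delta$ of some $h\in\mathcal A$ at all but $k$ of the $2N$ points.

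Let $N_1$ and $N_2$ count the points of the two samples that fall in $\{|h|>2\Delta\}$. For a function $g$ as above,

$$
N_1\le3k,\qquad N_2\ge t/2-k\ge\max\{9k,t/4\}.
$$

Hence $N_2-N_1\ge(N_1+N_2)/2$ and $N_1+N_2\ge t/4$.

For fixed $h$, the total $N_1+N_2$ does not depend on the swaps, and $N_2-N_1$ is a sum of at most $N_1+N_2$ independent signs. Hoeffding's inequality bounds the probability of these two inequalities by $\exp(-t/32)$. The failure probability is therefore at most $2\exp(4C_1p-C_2p/32)$, which is at most $\exp(-2p)$ for large $C_2$. ■

## References

Alon, N., S. Ben-David, N. Cesa-Bianchi, and D. Haussler (1997): "Scale-sensitive dimensions, uniform convergence, and learnability," *Journal of the ACM*, 44, 615–631.

Armstrong, T. B. and M. Kolesár (2018): "Optimal inference in a class of regression models," *Econometrica*, 86, 655–683.

Assouad, P. (1983): "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, 296, 1021–1024.

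Bartl, D. and S. Mendelson (2025): "Uniform mean estimation via generic chaining," preprint.

Bartlett, P. L. (1998): "The sample complexity of pattern classification with neural networks," *IEEE Transactions on Information Theory*, 44, 525–536.

Bénézet, C., Z. Cheng, and S. Jaimungal (2024): "Learning conditional distributions on continuous spaces," arXiv:2406.09375.

Bugni, F. A., I. A. Canay, and D. Kim (2026): "On the rates of convergence of induced ordered statistics and their applications," arXiv:2603.07255, version of March 7.

Canay, I. A. and V. Kamat (2018): "Approximate permutation tests and induced order statistics in the regression discontinuity design," *The Review of Economic Studies*, 85, 1577–1608.

Donoho, D. L. and R. C. Liu (1991): "Geometrizing rates of convergence, II," *The Annals of Statistics*, 19, 633–667.

Dudley, R. M. (1969): "The speed of mean Glivenko–Cantelli convergence," *The Annals of Mathematical Statistics*, 40, 40–50.

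Esteban-Pérez, A. and J. M. Morales (2022): "Distributionally robust stochastic programs with side information based on trimmings," *Mathematical Programming*, 195, 1069–1105.

Falk, M., J. Hüsler, and R.-D. Reiss (2010): *Laws of Small Numbers: Extremes and Rare Events*, Springer.

Giles, M. B. (2008): "Multilevel Monte Carlo path simulation," *Operations Research*, 56, 607–617.

Heinrich, S. (1998): "Monte Carlo complexity of global solution of integral equations," *Journal of Complexity*, 14, 151–175.

Juditsky, A. B. and A. S. Nemirovski (2009): "Nonparametric estimation by convex programming," *The Annals of Statistics*, 37, 2278–2300.

Kolmogorov, A. N. and V. M. Tikhomirov (1959): "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, 14, 3–86.

Le Cam, L. (1986): *Asymptotic Methods in Statistical Decision Theory*, Springer.

Long, P. M. (1999): "The complexity of learning according to two models of a drifting environment," *Machine Learning*, 37, 337–354.

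Mazzetto, A. and E. Upfal (2023): "An adaptive algorithm for learning with unknown distribution drift," arXiv:2305.02252.

Mendelson, S. and R. Vershynin (2003): "Entropy and the combinatorial dimension," *Inventiones Mathematicae*, 152, 37–55.

Mohri, M. and A. Muñoz Medina (2012): "New analysis and algorithm for learning with drifting distributions," in *Algorithmic Learning Theory*, Springer.

Nemirovsky, A. S. and D. B. Yudin (1983): *Problem Complexity and Method Efficiency in Optimization*, Wiley.

Park, S., K.-S. Moon, and H. Kim (2026): "Minimax rates for conditional generative learning under Wasserstein loss," arXiv:2610.35490.

Stone, C. J. (1980): "Optimal rates of convergence for nonparametric estimators," *The Annals of Statistics*, 8, 1348–1360.

Strasser, H. (1985): *Mathematical Theory of Statistics*, de Gruyter.

Tang, R. and Y. Yang (2025): "Minimax optimal rates for regression on manifolds and distributions," arXiv:2506.07504.
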